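# A Near-Optimal Bidding Strategy for Display Advertising Auctions with Unknown Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a budget-constrained bidding algorithm that is not told the auction protocol and receives only its own wins and payments as feedback. We assume $N$ independent, identically distributed auctions in which the payment is nondecreasing in the bid and lies between the minimum winning bid and the bid itself. Values, competing bids, and protocols may be arbitrarily correlated. Take any finite class of bidding rules, let $d$ be the logarithm of its size, and let $G$ be the amount by which its best mixture falls short of perfect foresight. For a fixed budget per auction, and without knowing $G$, the algorithm comes within order $\sqrt{Nd}+(GNd)^{1/3}$ of that mixture, up to logarithmic factors. A worst-case lower bound matches this rate up to such factors. With bids proportional to value, the algorithm has regret $O(\sqrt N\log N)$ in second-price auctions and asymptotically secures at least $1-1/e$ of the perfect-foresight value under every protocol in the model. This adaptivity is impossible if payments can fall below the minimum winning bid. The guarantee extends to values learned from a correctly specified conversion model.

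**Keywords:** bidding strategies, header bidding, soft floors, online knapsack problems, regret

---

Advertisers often do not know which auction they are bidding in. In logs from real-time bidding (RTB) campaigns, Yuan, Wang, and Zhao (2013) found that about 40% of impressions, accounting for 55% of spending, were effectively sold at first price. They traced this to soft floors, which advertisers may not know about. Header bidding adds further layers, because the winner at one exchange enters another auction under other rules.

For second-price auctions, the budget-constrained bidding problem has a simple solution. Tunuguntla and Hoban (2021) divide each impression's value by a multiplier learned from past costs. Over $N$ auctions, their algorithm loses $O(\sqrt{N\log N})$ relative to an oracle with perfect foresight. They close by calling for bidding strategies suited to sequential auctions with mixed protocols.

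Outside the second-price format, the advertiser must also learn how far to shade each bid. With win-or-lose feedback, this can cost order $N^{2/3}$ even when the auctions are known to be first price (Aggarwal, Fikioris, and Zhao 2024; Kleinberg and Leighton 2003). The advertiser seems to face a choice. It can trust the exchange and risk overpaying throughout the campaign, or it can experiment and give up the square-root guarantee.

In this article, we show that no such choice is needed and determine the worst-case cost of learning. We consider independent, identically distributed auctions whose payments are nondecreasing in the bid and lie between the minimum winning bid and the bid itself. The advertiser supplies a finite class of bidding rules with log-size $d$. If the best mixture of these rules has regret $G$, then for a fixed budget per auction our algorithm has regret at most

$$G+\tilde O\big(\sqrt{Nd}+(GNd)^{1/3}\big),$$

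where $\tilde O$ hides logarithmic factors in $N$. Both learning terms are necessary. The protocol enters only through $G$, which the algorithm does not need to know.

The result has three implications. First, an advertiser can protect itself against hidden first-price rules while keeping the second-price rate of Tunuguntla and Hoban up to a factor $\sqrt{\log N}$. Second, if each auction is independently first price with an unknown probability $\theta$ and second price otherwise, the advertiser asymptotically obtains at least the share $1-\theta^{1/(1-\theta)}$ of the oracle's value. No larger share can be guaranteed, even with full knowledge of the distribution. Third, hidden discounts are harder to handle than hidden surcharges. Once discounts are allowed, any algorithm with square-root regret in second-price auctions loses order $N^{3/4}$ in some other market, up to logarithms.

We first review related work and then present the model and the algorithm. The analysis gives the upper and lower bounds and their consequences. We then allow impression values to be unknown. The Appendix contains all proofs.

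## Background and Related Literature

### Protocols in the RTB Ecosystem

A hard floor rejects bids below a threshold. A soft floor charges a winner its own bid below a threshold and acts as a reserve price above it. Under header bidding, an exchange forwards its clearing price, less a fee, to a later auction. These features can vary by impression and can be correlated with the competition. We therefore treat the entire payment function as random and unobserved.

### Budgets and the Knapsack Problem

In second-price auctions, learning a single multiplier gives square-root regret (Balseiro and Gur 2019; Balseiro, Lu, and Mirrokni 2023; Tunuguntla and Hoban 2021). Gaitonde et al. (2023) analyze pacing under a wider family of formats, with pacing multipliers as the benchmark. For richer rules, one can place a fixed grid on bids and use contextual bandits with knapsacks (Agrawal, Devanur, and Li 2016). Balancing grid error against the number of arms then leads to bounds of order $N^{2/3}$, whatever the protocol.

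We handle the budget by the standard pairing of a primal learner with a dual learner (Immorlica et al. 2022). Our contribution to this literature is a bound governed by the difference between two knapsack values, those of the oracle and of the best mixture. This takes an additional idea, because the two problems can have very different multipliers.

### RTB Strategies Beyond Second-Price Auctions

The closest work is by Aggarwal, Fikioris, and Zhao (2024), who study constrained bidding under a known payment rule. They obtain square-root regret when competing bids are revealed. With only the bidder's own outcomes, they prove an $\Omega(N^{2/3})$ lower bound. They also give an $\tilde O(N^{3/4})$ upper bound when values have a known distribution and are independent of competing bids. Their benchmark is the infinite class of Lipschitz rules, so their upper bounds are not directly comparable with ours.

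Fu et al. (2026) and Hu et al. (2026) study budgets in known first-price auctions. Wang et al. (2023) allow a seller with an unknown credibility parameter, and Foscari, Tullii, and Perchet (2026) allow manipulated feedback.

Bounds that improve on easy instances are known for first-price auctions with price hints and full feedback (Zhang et al. 2022). They are also known for contextual bandits with finitely many actions (Allen-Zhu, Bubeck, and Li 2018) and with smoothed or Lipschitz payoffs (Krishnamurthy et al. 2020). Here payoffs can jump at unknown bids, and the shortfall from the oracle is not observed.

To our knowledge, ours is the first algorithm to attain the optimal worst-case rate across second-price, first-price, and mixed auctions without being told the payment rule. It uses exponential weighting of experts (Auer et al. 2002) and a randomized form of Myerson's (1981) payment identity, as in Babaioff, Kleinberg, and Slivkins (2015). The new elements are a bid grid built from geometric quantiles of the rules' current recommendations and a learned shift of that grid.

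## Problem Setup and Proposed Algorithm

### Defining the Advertiser's Problem

There are $N\ge4$ auctions, and the budget is $B=\rho N$ with $0<\rho\le1$. Bids lie in $[0,1]$, and the advertiser may abstain.

Before auction $n$, the advertiser sees attributes $z_n$, which determine the value $v_n\in[0,1]$. It sees neither the minimum winning bid $w_n\in[0,1]\cup\{\infty\}$ nor the payment function $p_n$. A bid $b$ produces the outcome and cost

$$x_n(b)=1(b\ge w_n),\qquad c_n(b)=x_n(b)\,p_n(b).$$

The advertiser observes these two numbers for its own bid $b_n$ only. It maximizes $V=\mathbb E\sum_n v_nx_n(b_n)$, and its total cost must never exceed $B$.

The triples $(z_n,w_n,p_n)$ are independent draws from an unknown distribution, which we call the *market*. We impose one restriction on it.

**Assumption 1.** The function $p_n$ is nondecreasing, and $w_n\le p_n(b)\le b$ for $b\ge w_n$.

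Second-price auctions have $p(b)=w$, and first-price auctions have $p(b)=b$. The assumption also allows floors that rise with the submitted bid, even discontinuously.

It further covers any chain of first-price, second-price, and soft-floor stages in which the advertiser pays the first stage's clearing price. To see this, measure all prices gross of proportional fees. At stage $i$, an entry $y$ survives if $y\ge\alpha_i$ and is forwarded as $\min(y,\beta_i)$, for some $\beta_i\in[\alpha_i,\infty]$. If any bid can win the chain, then $w=\max_i\alpha_i\le\beta_1$. Hence $p(b)=\min(b,\beta_1)$ satisfies Assumption 1.

A *rule* $\pi$ maps attributes to bids. The advertiser supplies a finite class $\Pi$ that includes the rule that always bids zero. We write

$$d=\max(1,\ln|\Pi|),\qquad L=\lceil\log_2N\rceil .$$

The leading example is the class of linear rules,

$$\Pi_{\rm lin}=\big\{\,\min(1,av):\ a=0,\tfrac1N,\tfrac2N,\dots,N\,\big\},$$

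for which $d=O(\log N)$.

### Motivating the Algorithm

Fix an auction and a multiplier $\lambda\in[0,1/\rho]$. Define the scaled Lagrangian payoff $u$ and the function $\phi$ by

$$u(b)=\rho\,[\,vx(b)-\lambda c(b)\,],\qquad \phi(b)=\rho\,(v-\lambda b)^+ .$$

Throughout, $(v-\lambda w)^+=0$ when $w=\infty$. Note that $|u|\le1$. A bidder who knew $w$ would earn $\phi(w)$. The shortfall from this amount consists of *missed payoff* $M$ and *waste* $W$:

$$u(b)=\phi(w)-M(b)-W(b),\tag{1}$$

$$M(b)=\phi(w)\,[1-x(b)],\qquad W(b)=\rho\,x(b)\,\big[(\lambda w-v)^++\lambda(p(b)-w)\big].$$

Both lie in $[0,1]$, and at most one is nonzero. Under Assumption 1, $M$ is nonincreasing in both $b$ and $\lambda$, while $W$ is nondecreasing in both. The algorithm uses this structure in three ways.

First, every bid in a band $[a,a']$ has payoff at most $\phi(w)-M(a')-W(a)$. This optimistic score can be estimated without bias from one bid and without knowing $p$. All rules that bid in the same band can share the estimate.

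Second, the bands follow the weights that the algorithm places on the rules. Neighboring bands carry weights in the ratio $2^{\varepsilon}$, for a small $\varepsilon$. If bids are shifted up by one band, the scores overstate the payoff by only an $O(\varepsilon)$ fraction of the waste. If bids are shifted down, they overstate it by an $O(\varepsilon)$ fraction of the missed payoff.

Third, the right shift depends on the oracle's multiplier $\lambda^*$. When $\lambda\le\lambda^*$, waste measured at $\lambda$ is at most waste measured at $\lambda^*$. When $\lambda\ge\lambda^*$, the same holds for missed payoff. With the right shift, the scoring error is thus a small fraction of the advertiser's own regret. Because $\lambda^*$ is unknown, a second learner chooses the shift.

### The Algorithm

The algorithm starts at $\lambda_1=0$ and stops bidding once less than one unit of budget remains. It runs in phases $j=0,1,\dots$, with parameters

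$$\varepsilon=4^{-j},\qquad K=\frac{2L}{\varepsilon},\qquad \eta=\sqrt{\frac{d}{NK}},\qquad T_j=100\cdot2^{j}\sqrt{NdL}.$$

The band weights $\mu_1,\dots,\mu_K$ sum to one and are proportional to $2^{-\varepsilon|k-K/2|}$. Their upward and downward shifts are $P^+_k=\mu_{k-1}$ and $P^-_k=\mu_{k+1}$, with indices taken modulo $K$.

Each phase begins with a uniform distribution $Q$ on $\Pi$, a uniform distribution $H$ on the thresholds $\{i/(\rho N):i=0,\dots,N\}$, and a counter $D=0$. The multiplier carries over between phases. At auction $n$, let $u_n$ and $\phi_n$ be defined with $\lambda_n$, and proceed as follows.

1. **Form the bands.** Lay the rules along $[0,1]$ in increasing order of $\pi(z_n)$, giving $\pi$ a half-open interval of length $Q(\pi)$. Also cut $[0,1]$ into consecutive pieces of lengths $\mu_1,\dots,\mu_K$. Let $r_k(\pi)$ be the fraction of $\pi$'s interval that lies in piece $k$. Put $a_0=0$ and $a_K=1$. For $0<k<K$, let $a_k$ be the bid of the rule located at $\mu_1+\dots+\mu_k$. Band $k$ is $[a_{k-1},a_k]$.

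2. **Choose a band.** Draw $k$ from $P=H(t\ge\lambda_n)\,P^++H(t<\lambda_n)\,P^-$.

3. **Bid and score.** Choose one of the following rows uniformly at random.

   | Bid $b_n$ | Score $\xi_n$ |
   |---|---|
   | $a_{k-1}$ | $3\,[u_n(b_n)-\phi_n(b_n)x_n(b_n)]$ |
   | $a_k$ | $3\,\phi_n(b_n)x_n(b_n)$ |
   | uniform on $[a_{k-1},a_k]$ | $3\,(a_k-a_{k-1})\,\rho\lambda_n1(\lambda_nb_n<v_n)\,x_n(b_n)$ |

4. **Update the rules.** Set $\ell_n(\pi)=r_k(\pi)(3-\xi_n)/P_k$. Multiply $Q(\pi)$ by $e^{-\eta\ell_n(\pi)}$ and renormalize.

5. **Update the thresholds.** Set $g_n(t)=u_n(b_n)P_k^+/P_k$ for $t\ge\lambda_n$, and $g_n(t)=u_n(b_n)P_k^-/P_k$ otherwise. Multiply $H(t)$ by $e^{\sqrt{L/N}\,g_n(t)}$ and renormalize.

6. **Update the multiplier.** Let $\lambda_{n+1}$ be the projection of $\lambda_n+[c_n(b_n)-\rho]/(\rho\sqrt N)$ onto $[0,1/\rho]$.

7. **Check the phase.** Set $\hat A_n=\mu_k\xi_n/P_k$, and add $\hat A_n-u_n(b_n)$ to $D$. If $D>T_j$, move to phase $j+1$.

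For a general class, each auction requires sorting the rules. For $\Pi_{\rm lin}$, the order never changes, and each auction requires only a constant number of quantile queries, prefix sums, and block multiplications. Binary trees built on demand perform these in $O(\log N)$ arithmetic operations.

## Analysis

We first define the benchmarks. Four lemmas then control the scores and the phases, and they lead to the main regret bound.

### Oracle and Regret

The perfect-foresight benchmark is

$$V^*=N\min_{\lambda\ge0}\big\{\lambda\rho+\mathbb E(v-\lambda w)^+\big\}.\tag{2}$$

The minimum is attained at some $\lambda^*\le1/\rho$. By weak duality, $V^*$ is at least the expected value of the relaxed hindsight knapsack. An upper bound on the *regret* $V^*-V$ therefore also bounds regret as Tunuguntla and Hoban (2021) define it.

Let $V_\Pi$ be $N$ times the largest expected value per auction among mixtures of rules whose expected cost per auction is at most $\rho$. Regret is the sum of the *foresight gap* $G=V^*-V_\Pi\ge0$ and the *learning loss* $V_\Pi-V$.

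Let $\tau$ and $J$ be the last auction and the last phase in which the algorithm bids, both zero if it never bids. Define

$$s_n=\rho\big[(v_n-\lambda^*w_n)^+-v_nx_n(b_n)+\lambda^*c_n(b_n)\big],\qquad S=\sum_{n\le\tau}s_n.$$

Thus $s_n\in[0,1]$ is $M(b_n)+W(b_n)$ evaluated at $\lambda^*$. Because total cost is at most $B$, Equation 2 gives

$$\mathbb ES\le\rho\,(V^*-V).\tag{3}$$

### Proving That the Scores Are Accurate

Let $\mathbb E_n$ average over the algorithm's random choices at auction $n$, holding the past and $(z_n,w_n,p_n)$ fixed. At multiplier $\lambda_n$, define the band scores and their average by

$$U_k=\phi_n(w_n)-M(a_k)-W(a_{k-1}),\qquad A_n=\sum_k\mu_kU_k.$$

**Lemma 1.** Every bid $b$ in band $k$ satisfies $u_n(b)\le U_k$. Moreover, $|\xi_n|\le3$ and $\mathbb E_n[\xi_n\mid k]=U_k$. In particular, $\mathbb E_n\hat A_n=A_n$.

**Lemma 2.** Let $t^*$ be a threshold within $1/(\rho N)$ of $\lambda^*$. Then

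$$\mathbb E_n\big[\hat A_n-g_n(t^*)\big]\le3\varepsilon\,\mathbb E_ns_n+6/N.$$

By Lemma 1, no rule is undervalued on average. By Lemma 2, the cost of this optimism under the right shift is proportional to the shortfall from the oracle.

### Proving That the Bands Adapt

**Lemma 3.** $\mathbb ET_J\le T_0+14+4\,(T_0^2\,\mathbb ES)^{1/3}$.

**Lemma 4.** For every $\pi\in\Pi$,

$$\mathbb E\sum_{n\le\tau}\big[u_n(\pi(z_n))-u_n(b_n)\big]\le4\,\mathbb ET_J.$$

Finer bands slow learning. Lemma 3 shows that the algorithm refines them only when its shortfall is large, and Lemma 4 bounds the resulting loss.

### Proving Regret Bounds

**Theorem 1.** There is an absolute constant $C$ such that, in every market satisfying Assumption 1, the algorithm respects the budget and

$$V^*-V\ \le\ G+C\left[\frac{\sqrt{NdL}}{\rho}+\Big(\frac{G\,NdL}{\rho^2}\Big)^{1/3}\right].$$

For fixed $\rho$, the learning loss is $\tilde O(\sqrt{Nd})$ whenever $G\le\sqrt{Nd}$. The bound grows to $\tilde O(N^{2/3}d^{1/3})$ as $G$ grows to order $N$. The next result shows that this whole range is optimal up to logarithms.

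**Theorem 2.** Let $\rho=1/2$, let $1\le m\le N/2$ be an integer, and let $0\le\Gamma\le N/8$. There is a class $\Pi$ with $d=O(m\log N)$ such that every algorithm faces a market that satisfies Assumption 1, has $G\le\Gamma$, and yields

$$V_\Pi-V\ \ge\ \tfrac1{128}\max\big\{\sqrt{Nm},\ (\Gamma Nm)^{1/3}\big\}.$$

If $\Gamma\ge\sqrt{Nm}$, the market can be taken to consist of first-price auctions only.

In the latter range, bidding under an arbitrary hidden protocol is therefore no harder, in the worst case and up to logarithms, than bidding in an announced first-price auction.

### Comparison to the Theoretic Upper Bound

We now bound the foresight gap of linear rules. Let $\kappa(\theta)=1-\theta^{1/(1-\theta)}$ for $0\le\theta<1$, and let $\kappa(1)=1-1/e$.

**Theorem 3.** Suppose that Assumption 1 holds and that, for some $\theta\in[0,1]$, $\mathbb E[p(b)\mid z,w]\le\theta b+(1-\theta)w$ whenever $b\ge w$. With the class $\Pi_{\rm lin}$, and without knowing $\theta$, the algorithm obtains

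$$V\ \ge\ \kappa(\theta)V^*-O\Big(\rho^{-1}\big[\sqrt N\log N+\theta^{1/3}(N\log N)^{2/3}\big]\Big).$$

For each $\theta$, there is such a market and a budget rate for which $V^*>0$ and no algorithm obtains more than $\kappa(\theta)V^*$, even if it knows the market.

The guaranteed share is 100% in second-price auctions. It is 92% when one auction in ten is independently first price, and 75% when half are. The case $\theta=1$ covers every market in the model and gives 63%. The constant $1-1/e$ is familiar from Syrgkanis and Tardos (2013) and Anari, Goel, and Nikzad (2014), and our bound on the gap adapts their randomized-price argument. Theorem 1 is what makes these shares attainable without knowledge of the protocol.

### Establishing the Role of the Payment Assumption

A *market with rebates* has nondecreasing payments with $0\le p(b)\le b$, so a winner may pay less than $w$.

**Theorem 4.**

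(a) A variant of the algorithm has learning loss $O(\rho^{-1}N^{2/3}(dL)^{1/3})$ in every market with rebates.

(b) Let $\Pi=\Pi_{\rm lin}$ and $\rho=1/16$, and let $K\ge1$ be an integer with $16K^2\le N$. Every algorithm has learning loss either above $N/(256K)$ in some market with rebates or at least $K^2/1024$ in some pure second-price market.

Up to logarithms, taking $K\approx N^{1/3}$ shows that any algorithm with the guarantee in (a) loses order $N^{2/3}$ in some second-price market. Taking $K\approx N^{1/4}$ shows that square-root regret in second-price markets forces a loss of order $N^{3/4}$ elsewhere. The condition $p(b)\ge w$ thus cannot be dropped from Theorem 1.

## Estimating Valuation While Learning the Protocol

Tunuguntla and Hoban (2021) also learn impression values from conversions, and they evaluate that procedure by simulation. Wen et al. (2026) and Hu et al. (2026) prove guarantees for learning values under known protocols. We now extend Theorem 1 to unknown values.

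### Formulation and Algorithm

After each bid, the advertiser observes an outcome $Y_n\in[0,1]$. Given the past, the auction, and the bid, its mean is $f(z_n,x_n(b_n))$. The unknown value is $v_n=f(z_n,1)-f(z_n,0)$, which we assume is nonnegative. This specification rules out confounding by information that only competitors hold.

The advertiser has a finite class $\mathcal F$ of $[0,1]$-valued models, one of which is uniformly within $1/N$ of $f$. A logit model with bounded attributes and $k$ bounded coefficients admits such a class with $\ln|\mathcal F|=O(k\log(kN))$.

Redefine $d=\max(1,\ln|\Pi|,\ln|\mathcal F|)$, and make two changes to the algorithm.

1. Let $\hat f_n$ be the average of the models in $\mathcal F$, each weighted by $\exp(-\tfrac12\times\text{its cumulative squared error in the current phase})$. Use $\tilde v_n=[\hat f_n(z_n,1)-\hat f_n(z_n,0)]^+$ in place of $v_n$.

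2. Add $1-\sum_kr_k(\pi)\gamma_k$ to $\ell_n(\pi)$, where $\gamma_1=\gamma_K=1$ and $\gamma_k=\min(1,\eta/\mu_k)$ otherwise.

The second change rewards rules in rarely played bands. It converts forecast accuracy into regret in the manner of Foster and Rakhlin (2020).

### Regret Analysis

**Theorem 5.** Under Assumption 1 and the conversion model above, the modified algorithm satisfies Theorem 1 with the redefined $d$ and a larger absolute constant.

Here $V^*$ and $V_\Pi$ are computed with the true values. Values, competing bids, and the protocol can therefore be learned together at the rate of Theorem 1.

## Conclusion

For stationary markets satisfying Assumption 1, we have determined the worst-case cost of learning to bid under an unknown protocol, up to logarithms and the dependence on the budget rate. That cost depends on the protocol only through the value of perfect foresight. One algorithm attains it for second-price auctions, first-price auctions, and chains that mix them.

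The results have limitations. The constants are large, and we have not tested the algorithm on campaign data. Computation is fast for linear rules but grows with the size of a general class. The advertiser submits one bid per impression. Finally, competitors are treated as stationary, and we make no claim about equilibrium when all advertisers adopt the algorithm.

## Appendix: Proofs

### Standard Tools

The first four facts hold for every sequence of at most $N$ rounds. Facts F1–F3 concern exponential weights on a finite set $\mathcal I$, started from the uniform distribution.

- **F1.** With rate $\eta$ and nonnegative losses, $\sum_n[\langle Q_n,\ell_n\rangle-\ell_n(i)]\le\ln|\mathcal I|/\eta+\frac\eta2\sum_n\langle Q_n,\ell_n^2\rangle$ for every $i$ (Bubeck and Cesa-Bianchi 2012, proof of Theorem 3.1).
- **F2.** With rate $\zeta$ and gains in $[-4,4]$, regret is at most $\ln|\mathcal I|/\zeta+8\zeta N$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).
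- **F3.** With rate $1/2$ and squared loss on $[0,1]$, the weighted average forecast has regret at most $2\ln|\mathcal I|$ (Cesa-Bianchi and Lugosi 2006, Section 3.3).
- **F4.** Step 6 gives $\sum_{n\le\tau}(\lambda-\lambda_n)[c_n(b_n)-\rho]\le\sqrt N/\rho$ for every $\lambda\in[0,1/\rho]$ (Zinkevich 2003).

We also use the Azuma–Hoeffding inequality, Pinsker's inequality, the chain rule for Kullback–Leibler divergence, and the bound $\mathrm{KL}(P\|P')\le\sum_y(P_y-P'_y)^2/P'_y$.

Step 1 of the algorithm implies

$$\sum_kr_k(\pi)=1,\qquad\sum_\pi Q(\pi)r_k(\pi)=\mu_k,\qquad r_k(\pi)>0\ \Rightarrow\ \pi(z_n)\in[a_{k-1},a_k].\tag{4}$$

Cyclically adjacent band weights differ by the factor $2^\varepsilon$, and $4^\varepsilon\le1+3\varepsilon$. Therefore

$$P_k\ge\mu_k/2,\qquad P^\pm_k\le4P_k,\qquad|P_k^+-P_k^-|\le3\varepsilon P_k.\tag{5}$$

Also $\mu_K\le2^{-L}$ and $\mu_1\le2\mu_K$, so $\mu_1+\mu_K\le3/N$.

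### Proof of Lemma 1

The first claim follows from Equation 1 and the monotonicity of $M$ and $W$. The bound $|\xi_n|\le3$ follows from $\rho\lambda_n\le1$ and $0\le\phi_n\le\rho v_n$.

Write the band as $[a,a']$ and drop the index $n$. Since $-\phi'(b)=\rho\lambda1(\lambda b<v)$ almost everywhere,

$$\mathbb E_n[\xi\mid k]=u(a)+\Big\{\phi(a')x(a')-\phi(a)x(a)-\int_a^{a'}\phi'(b)x(b)\,db\Big\}.$$

The term in braces is zero if $w\le a$ or $w>a'$, and it equals $\phi(w)$ otherwise. It is therefore $M(a)-M(a')$. By Equation 1, the total is $U_k$. ∎

With Equation 5, we also obtain $|\hat A_n|\le6$ and $|g_n(t)|\le4$.

### Proof of Lemma 2

Let $M_k$ and $W_k$ be the means of $M(b_n)$ and $W(b_n)$ when band $k$ is drawn. The mean payoffs under the two shifts are

$$u^\pm=\phi(w)-\sum_kP_k^\pm(M_k+W_k).$$

Monotonicity in the bid gives $M(a_k)\ge M_{k+1}$ for $k<K$ and $W(a_{k-1})\ge W_{k-1}$ for $k>1$. The two wraparound terms contribute at most $\mu_1+\mu_K$, so

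$$A_n\le\phi(w)-\sum_kP_k^+M_k-\sum_kP_k^-W_k+\frac3N.$$

Consequently,

$$A_n-u^+\le\sum_k(P_k^+-P_k^-)W_k+\frac3N,\qquad A_n-u^-\le\sum_k(P_k^--P_k^+)M_k+\frac3N.\tag{6}$$

By Equation 5, the two sums are at most $3\varepsilon\,\mathbb E_nW(b_n)$ and $3\varepsilon\,\mathbb E_nM(b_n)$, respectively.

If $\lambda_n\le t^*$, then $\mathbb E_ng_n(t^*)=u^+$, and $W$ at $\lambda_n$ is at most $W$ at $t^*$. If $\lambda_n>t^*$, then $\mathbb E_ng_n(t^*)=u^-$, and $M$ at $\lambda_n$ is at most $M$ at $t^*$. In both cases, the relevant quantity is at most $M+W$ at $t^*$.

The function $M+W$ is $\rho$-Lipschitz in the multiplier. Its value at $t^*$ and $b_n$ is therefore at most $s_n+1/N$, which proves the lemma. ∎

### Proof of Lemma 3

By construction, $\sum_tH(t)g_n(t)=u_n(b_n)$. Since $\ln(N+1)\le L$, F2 shows that at any time in a phase,

$$D\le\sum_n\big[\hat A_n-g_n(t^*)\big]+9\sqrt{NL},$$

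where the sum runs over that phase so far.

Let $X_n=\hat A_n-g_n(t^*)-3\varepsilon s_n$ for $n\le\tau$, using the current $\varepsilon$, and let $X_n=0$ afterward. Then $|X_n|\le15$. By Lemma 2, the mean of $X_n$ given the past is at most $6/N$.

By Azuma–Hoeffding, the sum of $X_n$ over a fixed interval exceeds $6+31\sqrt{NL}$ with probability at most $\exp(-2\cdot31^2L/30^2)\le N^{-3}$. With probability at least $1-1/N$, this happens for no interval. On that event, throughout every phase $j$,

$$D\le3\varepsilon S+6+40\sqrt{NL}\le3\varepsilon S+T_j/2.$$

If phase $j$ ends in Step 7, then $D>T_j$ and hence $T_j\le6\varepsilon S$. Since $\varepsilon T_j^2=T_0^2$, this gives $T_j^3\le6T_0^2S$. Applying this to phase $J-1$ when $J\ge1$ yields

$$T_J\le T_0+4(T_0^2S)^{1/3}.$$

On every sample path, $D\le7N$, so $T_J\le\max(T_0,14N)$. The exceptional event thus adds at most 14 to the expectation. Jensen's inequality completes the proof. ∎

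### Proof of Lemma 4

The losses $\ell_n$ are nonnegative. Lemma 1 and Equations 4 and 5 give

$$\mathbb E_n\ell_n(\pi)=3-\sum_kr_k(\pi)U_k\le3-u_n(\pi(z_n)),\qquad\mathbb E_n\langle Q,\ell_n\rangle=3-A_n,$$

$$\mathbb E_n\langle Q,\ell_n^2\rangle\le36\sum_k\mu_k/P_k\le72K.$$

Let $\mathcal N_j$ be the set of auctions in which the algorithm bids during phase $j$. Whether $n\in\mathcal N_j$ is determined before auction $n$, and $\mathcal N_j$ is empty when $J<j$. Taking expectations in F1,

$$\mathbb E\sum_{n\in\mathcal N_j}[u_n(\pi(z_n))-A_n]\le\Big(\frac d\eta+36\eta KN\Big)\mathbb P(J\ge j)=37\sqrt{NKd}\;\mathbb P(J\ge j).$$

The counter $D$ never exceeds $T_j+7$ in phase $j$. Hence

$$\mathbb E\sum_{n\in\mathcal N_j}[A_n-u_n(b_n)]\le(T_j+7)\,\mathbb P(J\ge j).$$

Since $\sqrt{NKd}=\sqrt2\,T_j/100$, the two bounds total at most $2T_j\,\mathbb P(J\ge j)$. Summing over $j$ and using $\sum_{j\le J}T_j\le2T_J$ proves the lemma. ∎

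### Proof of Theorem 1

Payments are at most one, so the stopping rule enforces the budget.

Average Lemma 4 over the mixture that defines $V_\Pi$. Auction $n$ is independent of the past, so this mixture's conditional expected payoff is at least $\rho(V_\Pi/N-\lambda_n\rho)$. Therefore

$$V\ge\mathbb E\Big[\tau\frac{V_\Pi}N+\sum_{n\le\tau}\lambda_n\big(c_n(b_n)-\rho\big)\Big]-\frac{4\,\mathbb ET_J}\rho.$$

If $\tau=N$, apply F4 with $\lambda=0$. If $\tau<N$, spending exceeds $B-1$, and we apply F4 with $\lambda=1/\rho$. In both cases, the inner sum is at least $N-\tau-(1+\sqrt N)/\rho$. Since $V_\Pi\le N$,

$$R:=\rho(V_\Pi-V)\le1+\sqrt N+4\,\mathbb ET_J.$$

Equation 3 says that $\mathbb ES\le R+\rho G$. By Lemma 3,

$$R\le5T_0+16\,(T_0^2\,\mathbb ES)^{1/3}\le5T_0+16\,\big[T_0^2(R+\rho G)\big]^{1/3}.\tag{7}$$

If $R\le\rho G$, then $R\le5T_0+21(T_0^2\rho G)^{1/3}$. Otherwise $R\le5T_0+21(T_0^2R)^{1/3}$, which forces $R\le105T_0$. Dividing by $\rho$ and adding $G$ proves the theorem. ∎

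### Proof of Theorem 2

The argument adapts the hidden-price construction of Kleinberg and Leighton (2003).

All values equal one. With probability $1/2$, an auction is a *filler*, meaning a first-price auction with $w=1$. Otherwise it belongs to one of $m$ equally likely segments. The attributes reveal only which case applies.

Each segment follows one of $K\ge2$ laws, labeled $1,\dots,K$. A further law, labeled 0, serves as a reference. Let $h_k(b)$ be the expected *surplus* $x(b)-c(b)$ under law $k$. Suppose that there are disjoint intervals $I_k$, bids $y_k\in I_k$, and a number $\Delta>0$ with the following properties. Abstention counts as a bid with zero surplus that lies in no $I_k$.

(i) $h_k(b)\le h_k(y_k)-\Delta\,1(b\notin I_k)$ for all $b$.

(ii) At bid $b$, the divergence of the feedback under law 0 from that under law $k$ is at most $32\Delta^2\,1(b\in I_k)$.

(iii) $\Delta^2\le mK/(512N)$.

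Let $\Pi$ consist of the zero rule and all rules that bid some $y_k$ in each segment and bid 0 or 1 on fillers. Then $|\Pi|\le2K^m+1$.

**Claim.** For every algorithm, some assignment of laws $k(1),\dots,k(m)$ gives $V_\Pi-V\ge N\Delta/8$.

*Proof.* Bidding $y_{k(i)}$ in each segment $i$ costs at most $1/2$ per auction. Buying all fillers adds a cost of $1/2$ and no surplus. Some mixture therefore spends exactly $\rho$, and

$$V_\Pi\ge B+\bar n\sum_ih_{k(i)}(y_{k(i)}),\qquad\bar n=\frac N{2m}\ge1.\tag{8}$$

Any algorithm's value is at most $B$ plus its expected surplus. By (i), its learning loss is at least $\Delta$ times the expected number of segment auctions in which it bids outside the correct interval.

Draw the labels independently and uniformly. Fix a segment, the other labels, and the whole attribute sequence. Suppose that the segment occurs $n$ times, and let $N_k$ count its bids in $I_k$. Write $\mathbb E^k$ for expectation when it follows law $k$. By (ii), the chain rule, and Pinsker's inequality,

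$$\mathbb E^kN_k\le\mathbb E^0N_k+4\Delta n\sqrt{\mathbb E^0N_k}.$$

Since $\sum_kN_k\le n$, the average over $k$ is at most $n/K+4\Delta n^{3/2}/\sqrt K$.

Now average over the attribute sequence. The count $n$ is binomial with mean $\bar n$, so $\mathbb En^{3/2}\le(2\bar n^2)^{3/4}$. By (iii), $\Delta^2\bar n/K\le1/1024$. The expected number of bids in the correct interval is thus at most $\bar n(1/2+2^{3/4}/8)\le3\bar n/4$. Summing over segments gives a loss of at least $\Delta m\bar n/4=N\Delta/8$. ∎

**Case $\Gamma\ge\sqrt{Nm}$.** Set

$$K=\Big\lceil\Big(\frac{128\,\Gamma^2}{Nm}\Big)^{1/3}\Big\rceil\le7\Big(\frac{\Gamma^2}{Nm}\Big)^{1/3},\qquad\Delta=\frac\Gamma{2KN}.$$

Then (iii) holds. For $k=0,\dots,K+1$, let $F_k=\frac12+2k\Delta\le\frac34$ and $y_k=1-1/(2F_k)\le\frac13$.

All auctions are first price. Under law 0, $w$ has mass $1/2$ at $y_0=0$, mass $2\Delta$ at each other $y_k$, and its remaining mass at $\infty$. Every bid then has surplus at most $1/2$. Law $k$ moves the mass at $y_{k+1}$ to $y_k$.

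This changes the feedback only on $I_k=[y_k,y_{k+1})$, where the win probability rises from $F_k$ to $F_{k+1}$. The divergence there is at most $4\Delta^2/(3/16)$, so (ii) holds. The best bid in $I_k$ is $y_k$, and $h_k(y_k)=\frac12+2\Delta(1-y_k)\ge\frac12+\Delta$, so (i) holds.

Taking $\lambda=1$ in Equation 2 gives $V^*\le B+NF_{K+1}/2$. With Equation 8, this yields $G\le(K+1)\Delta N\le\Gamma$. The Claim gives a loss of at least $\Gamma/(16K)\ge(\Gamma Nm)^{1/3}/112$.

**Case $\Gamma<\sqrt{Nm}$.** Set $K=2$ and $\Delta=\sqrt{m/N}/16$, so (iii) holds. Take $I_1=[0,\frac12)$ with $y_1=0$, and $I_2=[\frac12,1]$ with $y_2=\frac12$.

A segment auction is free ($w=0$, $p\equiv0$) with probability $1/2$, special with probability $2\Delta$, and unwinnable otherwise. Under laws 0 and 2, a special auction is second price with $w=\frac12$. Under law 1, it has $w=0$ and $p(b)=\frac12\,1(b\ge\frac12)$.

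Bids in $I_2$ give the same feedback and the surplus $\frac12+\Delta$ under all laws. Bids in $I_1$ pay nothing. They win with probability $\frac12+2\Delta$ under law 1 and $\frac12$ otherwise. Hence (i) and (ii) hold.

Under each law $k$, $h_k(y_k)=\mathbb E(1-w)^+$, so Equations 2 and 8 give $G=0$. The Claim gives a loss of at least $\sqrt{Nm}/128$.

In each case, the term obtained is the larger of the two in the theorem. ∎

### Proof of Theorem 3

Write $\kappa=\kappa(\theta)$. For $\theta>0$, let $s$ have density $\theta(1-s)^{\theta-2}$ on $[0,\kappa]$. For $\theta=0$, let $s=1$. For every $r\ge0$,

$$\mathbb E\big[1(s\ge r)\,(1-\theta s-(1-\theta)r)\big]=(\kappa-r)^+.\tag{9}$$

To check this for $\theta>0$ and $r\le\kappa$, write the second factor as $\theta(1-s)+(1-\theta)(1-r)$ and integrate. The result is $\theta(1-\kappa)^{\theta-1}(\kappa-r)$, and $\theta(1-\kappa)^{\theta-1}=1$. The other cases are immediate.

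Fix $\lambda\in[1/N,1/\rho]$. Consider the random linear rule whose coefficient is $s/\lambda$ rounded up to a multiple of $1/N$. It wins whenever $w\le sv/\lambda$, and its bid is at most $sv/\lambda+1/N$. Any additional win has $v-\lambda p\ge-\lambda/N$. Given $z$, $w$, and $s$, the mean of $vx-\lambda c$ is therefore at least

$$1(\lambda w\le sv)\,\big[v-\theta sv-(1-\theta)\lambda w\big]-\lambda/N.$$

Apply Equation 9 with $r=\lambda w/v$, the case $v=0$ being trivial. This gives

$$\max_{\pi\in\Pi_{\rm lin}}\mathbb E[vx-\lambda c]\ge\mathbb E(\kappa v-\lambda w)^+-\frac2{\rho N}.$$

The same inequality holds for $\lambda<1/N$, by using the rule built for $\lambda=1/N$.

By linear programming duality, $V_\Pi/N$ is the minimum over $\lambda\ge0$ of $\lambda\rho+\max_\pi\mathbb E[vx-\lambda c]$. This expression is at least $\lambda\rho$ and is at most one at $\lambda=0$, so the minimum is attained in $[0,1/\rho]$. Rescaling $\lambda$ by $\kappa$ in Equation 2 then gives

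$$V_\Pi\ge\kappa V^*-2/\rho.$$

Since $1-\kappa\le\theta$, we have $G\le\theta N+2/\rho$. Theorem 1 now gives the stated guarantee.

Tightness is trivial for $\theta=0$. For $\theta>0$, take uninformative attributes and $v=1$. Let $w$ have distribution function $F(b)=[(1-\kappa)/(1-b)]^\theta$ on $[0,\kappa]$. Make each auction independently first price with probability $\theta$ and second price otherwise. Set

$$\rho=\mathbb Ew=\kappa-\int_0^\kappa F=\kappa-F(0).$$

Then $V^*=N$. The expected surplus of a bid $b\le\kappa$ is $(1-b)F(b)+(1-\theta)\int_0^bF$. Its derivative is zero, so it equals $F(0)$. Higher bids earn no more. Every algorithm therefore has $V\le B+NF(0)=\kappa N$. ∎

### Proof of Theorem 4

**Part (a).** Redefine $\phi(b)=\rho v$ on $[0,1]$, keep $\phi(\infty)=0$, and set the third score in Step 3 to zero. Equation 1 now holds with $W(b)=\rho\lambda c(b)$. Both $M$ and $W$ remain monotone in the bid and lie in $[0,1]$.

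Lemmas 1 and 4 and Equation 6 are unchanged. Equation 6 gives Lemma 2 with $s_n$ replaced by one, so Lemma 3 holds with $S$ replaced by $N$. The first inequality in Equation 7 becomes $R\le5T_0+16(T_0^2N)^{1/3}$. Together with $R\le N$, this gives $R\le21(T_0^2N)^{1/3}$.

**Part (b).** Let $v=1/2$ and $\delta=1/(16K)$. The bids of $\Pi_{\rm lin}$ are the multiples of $1/(2N)$ in $[0,1]$. Since $N\ge16K^2$, we can choose such bids $y_1<\dots<y_{2K}$ in $[\frac12-2\delta,\frac12-\delta]$. Let $I_k=[y_k,y_{k+1})$ for $k\le K$, and let $N_k$ count the bids in $I_k$.

Market 0 is second price. Its $w$ has mass $1/4$ at zero, $\delta$ at each $y_i$, $1/4$ at $1/2$, and $3/8$ at $\infty$. Let $h^*$ be the largest expected surplus $vx-c$ of any bid in this market.

The bids $y_{2K}$ and $1/2$ both attain $h^*$. They cost at most $1/16$ and at least $1/8$, respectively, so a mixture gives $V_\Pi\ge B+Nh^*$. A bid in $I_k$ misses between $K$ and $2K$ of the atoms $y_i$. Its surplus therefore falls short of $h^*$ by between $\delta/16$ and $\delta/4$. In market 0,

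$$V_\Pi-V\ge\frac\delta{16}\sum_{k\le K}\mathbb E^0N_k.\tag{10}$$

Market $k$ alters only the auctions that had $w=y_{k+1}$. They now have $w=y_k$, with payment zero on $I_k$ and $y_{k+1}$ at higher bids. Feedback outside $I_k$ is unchanged. Inside $I_k$, probability $\delta$ moves from losing to winning for free. Both outcomes have probability at least $1/4$, so the divergence is at most $8\delta^2$.

In market $k$, bids in $I_k$ have surplus between $h^*+\delta/4$ and $h^*+\delta/2$. The mixture of $y_k$ and $1/2$ that spends exactly $\rho$ puts weight at least $1/2$ on $y_k$. Hence

$$V_\Pi-V\ge\frac{\delta N}8-\frac\delta2\,\mathbb E^kN_k.$$

Suppose that the loss is at most $N/(256K)=\delta N/16$ in every market $k\ge1$. Then Pinsker's inequality gives

$$\frac N8\le\mathbb E^kN_k\le\mathbb E^0N_k+2\delta N\sqrt{\mathbb E^0N_k}.$$

If $\mathbb E^0N_k<K^2/4$, the right side is below $N/64+N/16$, a contradiction. Equation 10 therefore gives a loss of at least $\delta K^3/64=K^2/1024$ in market 0. ∎

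### Proof of Theorem 5

Tildes mark quantities computed with $\tilde v_n$. Let $q_n=\mathbb E_nx_n(b_n)$, and define

$$e_n=|\tilde v_n-v_n|,\qquad\sigma_n^2=q_n(1-q_n)e_n^2.$$

The error $e_n$ is at most the sum of the absolute forecast errors at $(z_n,0)$ and $(z_n,1)$. By the Cauchy–Schwarz inequality,

$$\sigma_n^2\le\mathbb E_n\big[(\hat f_n-f)^2(z_n,x_n(b_n))\big].$$

The right side is the expected excess squared loss of $\hat f_n$ over $f$. By F3 and the $1/N$ approximation, the cumulative excess in a phase is at most $2d+2\le4d$. Hence

$$\mathbb E\sum_{n\in\mathcal N_j}\sigma_n^2\le4d\;\mathbb P(J\ge j).\tag{11}$$

*Lemmas 1–3.* Lemma 1 and Equation 6 hold for the quantities with tildes. Replacing $\tilde v_n$ by $v_n$ changes $W$ by a constant multiple of $x(b)$ and $M$ by a constant multiple of $1-x(b)$. Both constants are at most $e_n$ in absolute value.

By Equation 5, the win probabilities under $P^+$ and $P^-$ differ by at most $3\varepsilon\min(q_n,1-q_n)$. The sums in Equation 6 therefore change by at most $3\varepsilon\sigma_n$. It follows that Lemma 2 holds with $s_n+\sigma_n$ in place of $s_n$. Since $\sigma_n\le1/2$, we still have $|X_n|\le15$, so Lemma 3 holds with $S+\sum_{n\le\tau}\sigma_n$ in place of $S$.

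The bound $T_J\le\max(T_0,14N)$ implies $J\le L$. By Equation 11 and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{n\le\tau}\sigma_n\le\sqrt{4Nd(L+1)}\le T_0.$$

*Lemma 4.* Fix $\pi$, and let $y\in\{q_n,1-q_n\}$ be the probability that $b_n$ and $\pi(z_n)$ both win or both lose. Then

$$\mathbb E_n[u_n(\pi(z_n))-u_n(b_n)]\le\mathbb E_n[\tilde u_n(\pi(z_n))-\tilde u_n(b_n)]+e_n(1-y).$$

Suppose that $r_k(\pi)>0$ and $1<k<K$. If $\pi$ wins, so does every bid in band $k+1$. If it loses, so does every bid in band $k-1$. Thus $y\ge\mu_k/4$, and

$$e_n(1-y)\le\frac{\sigma_n}{\sqrt y}\le\frac{2\sigma_n}{\sqrt{\mu_k}}\le\frac{\sigma_n^2}\eta+\frac\eta{\mu_k}.$$

Since $e_n(1-y)\le1$ in all cases, averaging over $k$ gives

$$e_n(1-y)\le\frac{\sigma_n^2}\eta+\sum_kr_k(\pi)\gamma_k.$$

The modified losses are nonnegative, and their expected second moment under $Q$ is at most $146K$. Also $\sum_k\mu_k\gamma_k\le\eta K+3/N$. By F1,

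$$\mathbb E\sum_{n\in\mathcal N_j}\Big[\tilde u_n(\pi(z_n))+\sum_kr_k(\pi)\gamma_k-\tilde A_n\Big]\le\big(75\sqrt{NKd}+3\big)\,\mathbb P(J\ge j).$$

Add the bound $T_j+7$ on the counter and Equation 11 divided by $\eta$. The expected true payoff difference in phase $j$ is then at most

$$\big(79\sqrt{NKd}+T_j+10\big)\,\mathbb P(J\ge j)\le3T_j\,\mathbb P(J\ge j).$$

Lemma 4 therefore holds for the true payoffs with 6 in place of 4.

The proof of Theorem 1 now yields Equation 7 with larger constants and with $R+\rho G+T_0$ in place of $R+\rho G$. The conclusion follows in the same way. ∎
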